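\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\EXPTIME}{\textsc{Exptime}}
\newcommand{\ECNTL}{\textsf{EC\_NTL}}
\newcommand{\CARET}{\textsf{CaRet}}
\newcommand{\ECNA}{\textsf{ECNA}}
\newcommand{\VPA}{\textsf{VPA}}
\newcommand{\VPTA}{\textsf{VPTA}}
\newcommand{\MAP}{\textit{MAP}}
\newcommand{\Prop}{\mathcal{P}}
\newcommand{\RealP}{\mathbb{R}_+}
\newcommand{\gl}{\mathsf{g}}
\newcommand{\ab}{\mathsf{a}}
\newcommand{\ca}{\mathsf{c}}
\newcommand{\call}{\mathit{call}}
\newcommand{\ret}{\mathit{ret}}
\newcommand{\intA}{\mathit{int}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Const}{\mathit{Const}}
\newcommand{\Gap}{\mathit{Gap}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\false}{\mathsf{false}}
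\newcommand{\Next}{{\bigcirc}}
\newcommand{\Prev}{{\ominus}}
\newcommand{\NextClock}{{\rhd}}
\newcommand{\PrevClock}{{\lhd}}
\newcommand{\Until}[1]{\mathbin{\mathsf{U}^{#1}}}
\newcommand{\Since}[1]{\mathbin{\mathsf{S}^{#1}}}
\newcommand{\SUntil}[1]{\mathbin{\widehat{\mathsf{U}}^{#1}}}
\newcommand{\SSince}[1]{\mathbin{\widehat{\mathsf{S}}^{#1}}}

\title{Event-Clock Nested Temporal Logic\\ via Non-Crossing Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns Event-Clock Nested Temporal Logic (\ECNTL), a logic for real-time requirements on recursive programs, interpreted pointwise over finite or infinite timed words. Bozzelli, Murano, and Peron proved that its formulas translate into Visibly Pushdown Timed Automata (\VPTA), and that its satisfiability and visibly model-checking problems are \EXPTIME-complete. We give a simpler proof. The intervals measured by a real-time subformula never cross, and two ordinary clocks can check a common time constraint on any non-crossing family of intervals. This removes all five real-time modalities by one argument, leaving an untimed formula of linear size and clock tests that need neither states nor a stack. No result on event-clock automata is used. The \VPTA\ obtained for a formula $\varphi$ has $2^{O(|\varphi|)}$ states and stack symbols, against $2^{O(|\varphi|^3)}$ in the original theorem.
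\end{abstract}

\section{Introduction}

In the automata-theoretic approach to \emph{model checking}, a temporal formula is compiled into an automaton, and verification becomes an emptiness test. For programs with recursive procedures, a standard choice of logic is \CARET~\cite{AEM04}. Its modalities move along the whole computation (\emph{global} modalities), along one invocation of a procedure (\emph{abstract} modalities), or down the call stack (\emph{caller} modalities). Its formulas compile into \emph{Visibly Pushdown Automata} (\VPA)~\cite{AM04}.

\medskip\noindent\textbf{Real-time pushdown model-checking.}
Equipping \VPA\ with the clocks of timed automata~\cite{AD94} gives \emph{Visibly Pushdown Timed Automata} (\VPTA). Bozzelli, Murano, and Peron~\cite{BMP18b} introduced the logic \ECNTL\ as a specification language for them. It adds to \CARET\ global, abstract, and caller versions of the event-clock modalities of Raskin and Schobbens~\cite{RS99}, which constrain the time to the next, or since the last, position where a formula holds. Their main theorem~\cite[Theorem~4]{BMP18b} translates \ECNTL\ into \VPTA\ in exponential time, and shows that satisfiability and visibly model-checking are \EXPTIME-complete.

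Their proof, the only one known to us, has two stages.\footnote{We compare with \cite{BMP18a,BMP18b}. We have not been able to consult the later journal article~\cite{BMP22}.} A tableau first turns the formula into an \emph{Event-Clock Nested Automaton} (\ECNA). The event clocks are then eliminated by a theorem of an earlier paper~\cite[Theorem~3]{BMP18a}. The second stage holds the main difficulty: each frame of an unbounded stack may carry a running time constraint, while a \VPTA\ has finitely many clocks. Global clocks are eliminated as in~\cite{AFH99}. Abstract predictor, abstract recorder, and caller clocks each have a construction of their own~\cite[Appendices~C--E]{BMP18a}. The first of these, for example, passes lower-bound obligations and two kinds of upper-bound obligations between control states and stack, and adds B\"uchi conditions to discharge them.

\medskip\noindent\textbf{Our contribution.}
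We reprove the whole theorem, with a smaller automaton (Table~\ref{tab}), from two observations.
\begin{itemize}
\item A real-time subformula measures the time between certain pairs of positions. Whatever its modality, no two of these pairs cross (Lemma~\ref{lem:links}).
\item For a non-crossing family of pairs with durations in an interval $J$, two clocks can be reset so that one underestimates each duration, the other overestimates it, and \emph{both readings lie in $J$} (Lemma~\ref{lem:clocks}).
\end{itemize}
The automaton therefore need not manage its clocks. It guesses the resets, and a short \CARET\ formula checks that they yield an underestimate and an overestimate. What remains is the classical translation of \CARET\ into \VPA, which we also prove. The translation of \ECNTL\ into \VPTA\ is thus self-contained. For the complexity bounds we cite two standard results: the emptiness test for \VPTA, and the equality of \EXPTIME\ with alternating polynomial space.

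\begin{table}[tb]
\centering
\caption{The two translations of \ECNTL\ into \VPTA.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\hline
 & \cite{BMP18b} with \cite{BMP18a} & This paper\\
\hline
Intermediate formalism & \ECNA & \CARET\ with clock tests\\
Constructions for removing event clocks & four & one\\
States and stack symbols & $2^{O(|\varphi|^3)}$ & $2^{O(|\varphi|)}$\\
Clocks & $O(|\varphi|)$ & $O(|\varphi|)$\\
\hline
\end{tabular}
\end{table}

Several ideas come from earlier work. Among nested constraints, outer upper bounds and inner lower bounds subsume the others. Clemente and Lasota~\cite{CL15} used this to remove time from the stack, and it also drives~\cite{BMP18a}. Lemma~\ref{lem:clocks} is a form of that principle which mentions no automaton. Describing resets by guessed predicates goes back to Wilke~\cite{Wil94}, and separating a metric formula into an untimed formula and timers goes back to Hirshfeld and Rabinovich~\cite{HR05}. Proposition~\ref{prop:caret} is a variant of the tableaux in~\cite{AABEIL08,AEM04}. What we add is the reduction of all five modalities to the single non-crossing property, and the resulting formulas of Section~\ref{sec:removal}.

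\section{Preliminaries}

A \emph{timed word} $w=(\sigma,\tau)$ consists of a nonempty finite or infinite word $\sigma=\sigma_0\sigma_1\ldots$ and timestamps $\tau_0\le\tau_1\le\cdots$ in the set $\RealP$ of non-negative reals. The timestamps of an infinite word are required to diverge. Let $\Prop$ be a finite set of propositions that includes $\call$, $\ret$, and $\intA$. The letters of the \emph{pushdown alphabet} $\Sigma_\Prop$ are the subsets of $\Prop$ containing exactly one of these three. Each position is accordingly a \emph{call}, a \emph{return}, or \emph{internal}. For $\Prop'\supseteq\Prop$, a word over $\Sigma_{\Prop'}$ is \emph{projected} to $\Sigma_\Prop$ by intersecting its letters with $\Prop$.

\medskip\noindent\textbf{Abstract paths and caller paths.}
Calls and returns are matched like brackets, and some may remain unmatched. The \emph{body} of a call is the set of positions strictly between it and its matching return, or of all later positions if the call is unmatched. Other positions have an empty body. A position $j$ has at most one \emph{$d$-predecessor} for each direction $d\in\{\gl,\ab,\ca\}$.
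\begin{itemize}
\item Its global ($\gl$) predecessor is $j-1$, if $j>0$.
\item If $j$ is a return, its abstract ($\ab$) predecessor is its matching call, if any. Otherwise it is $j-1$, provided that $j>0$ and $j-1$ is not a call.
\item Its $\ca$-predecessor, or \emph{caller}, is the greatest call whose body contains $j$, if any.
\end{itemize}
We write $i<_d j$ if $i$ is reached from $j$ by taking $d$-predecessors one or more times, and $i\le_d j$ if $i<_d j$ or $i=j$. The maximal $<_\ab$-chains partition the positions and are called \emph{maximal abstract paths} (\MAP s). The positions between two consecutive positions of a \MAP\ form the body of the first. We use three consequences of well-nesting.
\begin{itemize}
\item[(N1)] $i<_\ca j$ iff $j$ is in the body of $i$.
\item[(N2)] A \MAP\ that meets a body is contained in it.
\item[(N3)] If $i$ is the caller of $j$, then the \MAP\ of $j$ starts at $i+1$.
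\end{itemize}
Indeed, a body that contains a call contains the body of that call, which gives (N1). No abstract step enters or leaves a body, which gives (N2). For (N3), all returns in a body are matched, so the first position of the \MAP\ is not a return and directly follows a call. This call is its caller, and equals $i$ by (N2).

\section{Visibly pushdown timed automata}

A \VPTA\ over $\Sigma_\Prop$ has finite sets of states, stack symbols, clocks, and transitions, with some states initial and some accepting. A transition reads one letter and changes the state. It pushes one symbol on a call, pops one symbol on a return (or detects that the stack is empty), and ignores the stack on an internal letter. It also has a set of clocks to reset and a \emph{guard}, which is a conjunction of comparisons of clocks with constants in $\mathbb{N}$.

A run starts at time $0$ in an initial state, with an empty stack and all clocks at $0$. Clocks advance with time. Position $i$ is read at time $\tau_i$, and the guard is tested before the resets are made. A finite run is accepting if it ends in an accepting state, and an infinite run if it visits accepting states infinitely often. A \VPA\ is a \VPTA\ without clocks.

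The following standard result comes from the region construction~\cite{AD94,BER94} and the polynomial-time emptiness test for B\"uchi pushdown automata~\cite{BEM97}.

\begin{fact}\label{fact:empty}
Over finite or infinite timed words, emptiness of a \VPTA\ of size $N$, with $h$ clocks and constants of at most $b$ bits, is decidable in time $N^{O(1)}\cdot 2^{\mathrm{poly}(h,b)}$.
\end{fact}

\noindent\textbf{Two clocks for a non-crossing family.}
Fix a timed word and an interval $J\subseteq\RealP$. A \emph{pair} $(i,j)$ consists of two positions $i<j$. Its \emph{duration} is $\tau_j-\tau_i$, and a position $k$ is \emph{inside} it if $i<k<j$. A set of pairs is \emph{non-crossing} if it has no two members $(i,j)$ and $(k,l)$ with $i<k<j<l$. In particular, its members may share endpoints.

For a set $X$ of positions, let $\val_X(j)$ be the reading at $j$ of a clock that is reset exactly on $X$. That is, $\val_X(j)=\tau_j-\tau_k$ for the greatest $k\in X$ with $k<j$, and $\val_X(j)=\tau_j$ if there is no such $k$.

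\begin{definition}
Two sets $X,Y$ of positions \emph{certify} a pair $(i,j)$ for $J$ if $i\in X$, no position of $Y$ is inside $(i,j)$, and both $\val_X(j)$ and $\val_Y(j)$ belong to $J$.
\end{definition}

\begin{lemma}\label{lem:clocks}
\textup{(a)} A pair certified for $J$ has its duration in $J$.
\textup{(b)} If $E$ is a non-crossing set of pairs with durations in $J$, then there are sets $X,Y$ that certify every pair of $E$ for $J$.
\end{lemma}
\begin{proof}
(a) We have $\val_X(j)\le\tau_j-\tau_i\le\val_Y(j)$, and $J$ is an interval.

(b) Let $X$ be the set of left endpoints of pairs of $E$, and let $Y$ be the set of positions inside no pair of $E$. Fix $(i,j)\in E$. It suffices to place each of $\val_X(j)$ and $\val_Y(j)$ between two durations of pairs of $E$.

Let $k\ge i$ be the greatest element of $X$ below $j$. If $k=i$, then $\val_X(j)=\tau_j-\tau_i$. Otherwise take $(k,l)\in E$. It does not cross $(i,j)$, so $l\le j$ and
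\[
\tau_l-\tau_k\ \le\ \val_X(j)\ \le\ \tau_j-\tau_i .
\]
Next, choose $(k,l)\in E$ with $k\le i$ and $j\le l$, and with $k$ least. No position inside $(k,j)$ is in $Y$. Moreover $k\in Y$: a pair $(k',l')\in E$ with $k'<k<l'$ would have $l\le l'$, since $E$ is non-crossing, and this contradicts the choice of $k$. Hence $\val_Y(j)=\tau_j-\tau_k$, and
\[
\tau_j-\tau_i\ \le\ \val_Y(j)\ \le\ \tau_l-\tau_k . \qedhere
\]
\end{proof}

For instance, on four positions with $E=\{(0,3),(1,2)\}$ we get $X=\{0,1\}$ and $Y=\{0,3\}$. The readings $\val_X(3)=\tau_3-\tau_1$ and $\val_Y(2)=\tau_2-\tau_0$ measure neither pair, but both lie between the two durations.

\section{The Event-Clock Nested Temporal Logic}

The formulas of \ECNTL~\cite{BMP18b} are given by
\[
\varphi ::= \top \mid p \mid \neg\varphi \mid \varphi\vee\varphi \mid \Next^{d}\varphi \mid \Prev^{d}\varphi \mid \varphi\Until{d}\varphi \mid \varphi\Since{d}\varphi \mid \NextClock^{d}_I\varphi \mid \PrevClock^{d}_I\varphi ,
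\]
where $p\in\Prop$ and $I\subseteq\RealP$ is an interval with endpoints in $\mathbb{N}\cup\{\infty\}$. The future modalities $\Next,\mathsf{U},\NextClock$ take $d\in\{\gl,\ab\}$, and the past modalities take $d\in\{\gl,\ab,\ca\}$. The fragment without the \emph{real-time} modalities $\NextClock$ and $\PrevClock$ is \CARET. We write $|\varphi|$ for the number of distinct subformulas of $\varphi$, and $\Const_\varphi$ for the set of finite endpoints of its intervals. Constants are written in binary, equal subformulas are shared, and $\Prop$ counts as part of the input.

It is convenient to state the semantics through strict versions of until and since.
\begin{itemize}
\item $\alpha\SUntil{d}\beta$ holds at $i$ if $\beta$ holds at some $j$ with $i<_d j$, and $\alpha$ holds at all $k$ with $i<_d k<_d j$.
\item $\alpha\SSince{d}\beta$ holds at $j$ if $\beta$ holds at some $i$ with $i<_d j$, and $\alpha$ holds at all $k$ with $i<_d k<_d j$.
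\end{itemize}
Then $\Next^d\beta$ means $\false\SUntil{d}\beta$, and $\alpha\Until{d}\beta$ means $\beta\vee(\alpha\wedge(\alpha\SUntil{d}\beta))$. Conversely, $\alpha\SUntil{d}\beta$ is equivalent to $\Next^d(\alpha\Until{d}\beta)$. The past modalities are related in the same way. These rewritings change $|\varphi|$ by a constant factor, so we use both sets of modalities freely. We write $\Box\alpha$ for $\neg(\top\Until{\gl}\neg\alpha)$.

A real-time formula $\theta$ determines a set of pairs, which we call its \emph{links}.
\begin{itemize}
\item For $\theta=\NextClock^d_I\psi$, position $i$ \emph{owns} the link $(i,j)$ if $j$ is the least $\psi$-position with $i<_d j$.
\item For $\theta=\PrevClock^d_I\psi$, position $j$ \emph{owns} the link $(i,j)$ if $i$ is the greatest $\psi$-position with $i<_d j$.
\end{itemize}
A position owns at most one link, and it satisfies $\theta$ iff it owns a link with duration in $I$. A timed word is a \emph{model} of $\varphi$ if $\varphi$ holds at position $0$.

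\emph{Satisfiability} asks whether a given formula has a model. \emph{Visibly model-checking} asks whether every word accepted by a given \VPTA\ is a model of a given formula. Each problem has a version for finite words and a version for infinite words, and we treat the two together.

\subsection{Removal of the real-time modalities}\label{sec:removal}

Fix a formula $\theta$ of the form $\NextClock^d_I\psi$ or $\PrevClock^d_I\psi$.

\begin{lemma}\label{lem:links}
In every timed word, the set of links of $\theta$ is non-crossing.
\end{lemma}
\begin{proof}
Suppose that $(i,j)$ and $(k,l)$ are links with $i<k<j<l$. We claim that $k<_d j$. For $d=\gl$ this is clear. For $d=\ca$, the body of $k$ contains $l$, and hence $j$. For $d=\ab$, if $k$ were not on the \MAP\ of $i$ and $j$, it would lie in a body that ends before $j$. By (N2) so would $l$, which is impossible.

Now, if $\theta=\NextClock^d_I\psi$, then $\psi$ holds at $j$, contradicting the minimality of $l$. If $\theta=\PrevClock^d_I\psi$, then $\psi$ holds at $k$, contradicting the maximality of $i$.
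\end{proof}

Thus Lemma~\ref{lem:clocks} applies to links, and it remains to express that a link is certified. The part of this condition that involves time is the following.

\begin{definition}
A \emph{timer} is a tuple $(x,y,t,J)$ of three propositions and an interval. A timed word \emph{respects} it if $\val_X(j)\in J$ and $\val_Y(j)\in J$ at every $t$-position $j$, where $X$ and $Y$ are the sets of $x$-positions and $y$-positions.
\end{definition}

We must also forbid $y$ inside the link, including at the positions that the $d$-path skips. The \emph{gap} of a position is the set of positions strictly between its $d$-predecessor and itself (empty if it has no $d$-predecessor). For a proposition $m$, put
\[
\Gap^{\gl}:=\false,\qquad
\Gap^{\ab}:=\top\SSince{\ca}\Next^{\ab}m,\qquad
\Gap^{\ca}:=\top\Since{\ca}(\top\SUntil{\ab}m).
\]
Let $j$ have a $d$-predecessor. For $d=\gl$ the gap of $j$ is empty. For $d=\ab$ it is the body of the predecessor. For $d=\ca$ it consists, by (N3), of the positions $k<_\ab j$ and their bodies. Together with (N1), this gives:
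\begin{itemize}
\item[(G)] $\Gap^d$ holds throughout the gaps of the $m$-positions. If every $m$-position has a $d$-predecessor, it holds nowhere else.
\end{itemize}
Given an interval $J$, take fresh propositions $x,y,t,m$. Define the timer $T_J:=(x,y,t,J)$ and the formulas
\[
G_J:=\Box(\Gap^d\rightarrow\neg y),\qquad
C_J:=\begin{cases}
x\wedge\bigl((\neg\psi\wedge m\wedge\neg y)\SUntil{d}(\psi\wedge m\wedge t)\bigr) & \text{if }\theta=\NextClock^d_I\psi,\\[2pt]
m\wedge t\wedge\bigl((\neg\psi\wedge m\wedge\neg y)\SSince{d}(\psi\wedge x)\bigr) & \text{if }\theta=\PrevClock^d_I\psi.
\end{cases}
\]

\begin{lemma}\label{lem:cert}
\textup{(a)} In a model of $G_J$ that respects $T_J$, every position satisfying $C_J$ owns a link with duration in $J$.
\textup{(b)} Every timed word can be labelled with $x,y,t,m$ so that it is a model of $G_J$, respects $T_J$, and satisfies $C_J$ at every position that owns a link with duration in $J$.
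\end{lemma}
\begin{proof}
(a) A position satisfying $C_J$ owns a link $(i,j)$ with $x$ at $i$ and $t$ at $j$. Moreover, $m$ holds at all $k$ with $i<_d k\le_d j$, and $y$ fails at all $k$ with $i<_d k<_d j$. Every other position inside $(i,j)$ is in the gap of one of these $m$-positions, so $y$ fails there by (G). Hence the link is certified for $J$, and Lemma~\ref{lem:clocks}(a) applies.

(b) Let $E$ be the set of links with duration in $J$. By Lemmas~\ref{lem:links} and~\ref{lem:clocks}(b), some sets $X,Y$ certify all of them. Put $x$ on $X$ and $y$ on $Y$. For each $(i,j)\in E$, put $t$ on $j$, and put $m$ on all $k$ with $i<_d k\le_d j$. Then $T_J$ is respected and the owner of $(i,j)$ satisfies $C_J$. Each such $k$ has a $d$-predecessor, and its gap lies inside $(i,j)$, so it avoids $Y$. Thus $G_J$ holds by (G).
\end{proof}

\begin{proposition}\label{prop:removal}
From an \ECNTL\ formula $\varphi$ one can compute, in polynomial time, a \CARET\ formula $\chi$ and a set of timers such that the models of $\varphi$ are exactly the projections of the models of $\chi$ that respect the timers. Here $|\chi|=O(|\varphi|)$, there are at most three timers for each real-time subformula of $\varphi$, and their intervals are defined by comparisons with constants in $\Const_\varphi$.
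\end{proposition}
\begin{proof}
We remove the real-time subformulas one at a time, innermost first. Let $\theta$ be the next one, so that its argument $\psi$ is in \CARET. If $I$ is empty, replace $\theta$ by $\false$. Otherwise, let $\mathcal{J}$ be the partition of $\RealP$ into $I$ and the at most two intervals below and above $I$. Let $D$ be $\top\SUntil{d}\psi$ if $\theta$ is a future formula, and $\top\SSince{d}\psi$ otherwise. This formula says that the current position owns a link. Using separate fresh propositions for each $J\in\mathcal{J}$, add the timers $T_J$ and the \CARET\ conjunct
\[
\bigwedge_{J\in\mathcal{J}}G_J\ \wedge\ \Box\Bigl(D\rightarrow\bigvee_{J\in\mathcal{J}}C_J\Bigr),
\]
and replace every occurrence of $\theta$ by $C_I$.

By Lemma~\ref{lem:cert}(b), every timed word has a labelling by the fresh propositions that meets the new conjunct and timers. Under any such labelling, $C_I$ and $\theta$ hold at the same positions. Indeed, $C_I$ implies $\theta$ by Lemma~\ref{lem:cert}(a). Conversely, where $\theta$ holds, $D$ and hence some $C_J$ hold, and Lemma~\ref{lem:cert}(a) forces $J=I$. So each step preserves, up to projection, the set of models that respect the timers. It adds $O(1)$ distinct subformulas.
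\end{proof}

\subsection{Decision procedures for the logic \ECNTL}

The remaining step is untimed and known. We prove it in the form we need, with all past modalities and for both finite and infinite words.

\begin{proposition}[cf.~\cite{AABEIL08,AEM04}]\label{prop:caret}
From a \CARET\ formula $\chi$ one can construct, in exponential time, a \VPA\ with $2^{O(|\chi|)}$ states and stack symbols that accepts the finite (resp., infinite) models of $\chi$.
\end{proposition}
\begin{proof}
Write $\chi$ with strict modalities only. For an until subformula $u$, let $z_u$ be $\top\SSince{\ca}u$ if $u$ is abstract, and $\false$ if $u$ is global. Let $\Cl$ consist of $\call$ and the subformulas of $\chi$ and of all $z_u$. The automaton guesses a label $A_j\subseteq\Cl$ for each position $j$, which we read as a truth assignment, and checks the following.
\begin{enumerate}
\item $A_j$ agrees with $\sigma_j$ on the propositions in $\Cl$, and respects $\top$, $\neg$, and $\vee$.
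\item For $s=\alpha\SSince{d}\beta$ in $\Cl$: $s\in A_j$ iff $j$ has a $d$-predecessor whose label satisfies $\beta\vee(\alpha\wedge s)$.
\item For $u=\alpha\SUntil{d}\beta$ in $\Cl$:
\begin{enumerate}
\item if $i$ is the $d$-predecessor of $j$, then $u\in A_i$ iff $A_j$ satisfies $\beta\vee(\alpha\wedge u)$;
\item if $d=\ab$, $j>0$ is a return, and $j-1$ is not a call, then $u\notin A_{j-1}$;
\item the last label satisfies $\neg z_u\wedge\neg u$ (resp., infinitely many labels satisfy $\neg z_u\wedge(\neg u\vee\beta)$).
\end{enumerate}
\end{enumerate}

\emph{The labelling by true formulas passes these checks.} Only 3(c) needs an argument. If $z_u$ holds at $j$, take the least $u$-position $k<_\ca j$. As $u$ holds at $k$, this call has a matching return. That return is after $j$, and $z_u$ fails there. So from any position we can move forward to one where $z_u$ fails. This settles the finite case, since $u$ fails at the last position. In the infinite case, if $u$ holds at the position reached, move on along the $d$-path to a $\beta$-position. There $z_u$ still fails, by (N2).

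\emph{No other labelling passes them.} We use induction on formulas. Boolean cases follow from~1, and since formulas from~2 by induction on positions. Let $u=\alpha\SUntil{d}\beta$, with $\alpha$ and $\beta$ labelled correctly. If $u$ is true at $i$, then 3(a), applied backwards from a witness, gives $u\in A_i$. Suppose that $u\in A_i$ but $u$ is false at $i$. By 3(a), the label of every $j$ with $i<_d j$ satisfies $u\wedge\neg\beta$. For $d=\gl$ this contradicts 3(c). For $d=\ab$, by 3(b) the \MAP\ of $i$ can end only at an unmatched call or at the end of the word. So every position after $i$ is on this \MAP\ or in the body of a call labelled $u$. In the latter case it is labelled $z_u$, by~2. This again contradicts 3(c).

\emph{A \VPA\ can make the checks.} Its state $(A,B)$ holds the previous label and the label of the innermost call that has not yet returned. Either may be undefined, and initially both are. Let $A'$ be the label guessed for the current position. On a call, the automaton pushes $B$ and enters $(A',A')$. On an internal letter, it enters $(A',B)$. On a return, it pops $B'$ (undefined if the stack is empty) and enters $(A',B')$.

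The labels of all three predecessors are then available to the transition. The global predecessor has label $A$. At a return, the abstract predecessor has label $B$ and the caller has label $B'$. Elsewhere, the caller has label $B$, and the abstract predecessor has label $A$, or is absent if $\call\in A$. So the transitions can enforce 1, 2, 3(a), 3(b), and $\chi\in A_0$. Condition 3(c) defines the accepting states (resp., $O(|\chi|)$ B\"uchi sets, which the usual counter merges into one).
\end{proof}

We now obtain Theorem~4 of~\cite{BMP18b}, with a smaller automaton.

\begin{theorem}\label{thm:main}
For every \ECNTL\ formula $\varphi$, a \VPTA\ accepting exactly the finite (resp., infinite) models of $\varphi$ can be built in singly exponential time. It has $2^{O(|\varphi|)}$ states and stack symbols, $O(|\varphi|)$ clocks, and constants in $\Const_\varphi$. Over finite as well as infinite timed words, both satisfiability and visibly model-checking for \ECNTL\ are \EXPTIME-complete.
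\end{theorem}
\begin{proof}
Take $\chi$ and the timers from Proposition~\ref{prop:removal}, and the \VPA\ for $\chi$ from Proposition~\ref{prop:caret}. For each timer $(x,y,t,J)$, add two clocks. Reset the first on letters containing $x$, and the second on letters containing $y$. On letters containing $t$, require both clocks to lie in $J$. The resulting \VPTA\ accepts the models of $\chi$ that respect the timers. Projecting the letters of its transitions to $\Sigma_\Prop$ gives the required automaton.

\emph{Upper bounds.} For satisfiability, apply Fact~\ref{fact:empty} to this automaton. For model-checking, apply it to the product of the given \VPTA\ with the automaton for $\neg\varphi$. The usual product construction applies because the two automata push and pop at the same positions.

\emph{Lower bounds.} As in~\cite{BMP18b}, these are inherited from \CARET~\cite{AEM04}. We recall the standard reduction (cf.~\cite{BEM97}) in a form that also covers finite words. By~\cite{CKS81}, some \EXPTIME-complete language is accepted by an alternating polynomial-space machine whose computations all halt, and whose non-halting configurations each have a left and a right successor. On a given input, write its configurations as strings of one polynomial length $n$.

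Encode an accepting computation tree depth-first, in blocks of $n$ letters. An existential or halting configuration is a block of internal letters, followed by the chosen subtree, if any. A universal configuration is a block of calls, followed by the left subtree, the same configuration reversed as a block of returns, and the right subtree. For infinite words, append internal padding letters. Among finite well-matched sequences of such blocks, the encodings are characterized by four conditions.
\begin{itemize}
\item The first block is the initial configuration.
\item Matching positions carry the same symbol.
\item An existential, call, or return block is followed by a non-return block holding, respectively, some successor, the left successor, or the right successor of its configuration.
\item A halting block is accepting, and is either last or followed by a return block.
\end{itemize}
A \CARET\ formula of polynomial size expresses the format and these conditions. It uses $\Next^\ab$ and $\Prev^\ab$ for the matching, and $O(n)$ nested $\Next^\gl$ to compare adjacent blocks. So satisfiability is \EXPTIME-hard. A formula is unsatisfiable iff its negation holds on every word of the \VPTA\ that accepts all words. Since \EXPTIME\ is closed under complement, model-checking is \EXPTIME-hard too.
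\end{proof}

\section{Conclusions}

We have translated \ECNTL\ into \VPTA, and derived the complexity of its decision problems, without event-clock automata. Durations are compared only in Lemma~\ref{lem:clocks}, which does not involve the stack. The stack of the automaton is handled only in Proposition~\ref{prop:caret}, which does not involve time. The method depends on each position referring to its \emph{nearest} witness, since this is what keeps links from crossing. It therefore does not by itself apply to nested metric until with arbitrary non-singular intervals, whose decidability is raised as a question in~\cite{BMP18b}.

\end{document}
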